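# THE EXACT MINIMAX RATE OF ENTROPY ESTIMATION FOR SMOOTH DENSITIES WITH TWO-SIDED TAIL BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study entropy estimation for the densities in a Hölder ball that lie between $ag$ and $bg$, where $0<a<1<b$ and $g$ is a known smooth density on $\mathbb R^d$ with regular tails. For every smoothness and dimension we find the minimax risk up to constant factors. Its nonparametric term contains a factor $\exp(-c\sqrt{\ln n})$, with an explicit constant $c$ that depends on $b/a$. For these classes we obtain the necessary and sufficient form of the tail condition under which Tsybakov and van der Meulen proved $\sqrt n$-consistency. In particular, on the line, for densities with bounded second derivative and tails of exact order $|x|^{-p}$, a $\sqrt n$-consistent estimator exists if and only if $p\ge4$.

AMS Subject Classification: 62G05, 62G20, 62C20

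Key words: entropy, minimax lower bound, $\sqrt n$-consistency, unbounded support, polynomial approximation

## 1. Introduction

Suppose that we observe independent random vectors $X_1,\dots,X_n$ in $\mathbb R^d$, each with the unknown density $f$, and wish to estimate

$$H(f)=-\int f(x)\ln f(x)\,dx. \tag{1.1}$$

For $d=1$, Tsybakov and van der Meulen (1992) showed that a truncated nearest neighbour estimator is $\sqrt n$-consistent for positive densities with two derivatives, under some integrability conditions and the tail condition

$$\int f(x)e^{-vf(x)}dx=O(v^{-1}),\qquad v\to\infty. \tag{1.2}$$

Their examples are the densities whose tails lie between two constant multiples of $\exp(-\alpha|x|^\beta)$, $\beta>1$. They singled out (1.2) as their main restriction and proposed an extension to $d>1$. We ask how far any estimator can go in these two directions for densities of this kind, that is, under the two-sided bound

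$$a\,g(x)\le f(x)\le b\,g(x),\qquad x\in\mathbb R^d, \tag{1.3}$$

with a given envelope $g$.

Later work on densities with unbounded support falls into two groups, according to how smoothness is measured.

1) *Derivatives that decrease with the density.* Delattre and Fournier (2017) and Berrett, Samworth and Yuan (2019) obtain $\sqrt n$-consistent estimators in every dimension. The latter attain the variance $\operatorname{Var}\ln f(X_1)$ of the lower bound of Levit (1978). Both papers require the derivatives of $f$ to be small in the tails, which (1.3) does not imply.

2) *A global bound on the derivatives.* Han, Jiao, Weissman and Wu (2020) found the minimax rate $(n\ln n)^{-s/(s+d)}+n^{-1/2}$ on $L_p$ Lipschitz balls of smoothness $s\le2$, $2\le p<\infty$. They extended it, with additional logarithms, from compact support to light tails. Zhao and Lai (2020) assume a bounded Hessian and (1.2), and obtain the rate $n^{-2/(d+2)}+n^{-1/2}$ up to logarithms. For heavier tails, corresponding to $v^{-\tau}$ in (1.2), they bound the bias of the truncated estimator with exponent $2\tau/(d+2)$. Thus $\tau>3/4$ is known to suffice on the line. The lower bounds in this group concern classes in which the density may vanish, and they do not apply under (1.3).

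In this paper we use a global Hölder bound of arbitrary order $s>0$ together with (1.3), for a known envelope satisfying conditions (G1) and (G2) below. Theorem 1 is a lower bound for all estimators. It holds in the minimax sense and, along a subsequence, at a single density. Theorem 2 shows that the bound is attained. The resulting rate is $n^{-1/2}+r_n$, where $r_n$ is given in (2.2). For exponential and polynomial tails, $r_n$ is smaller than the corresponding pure power of $n$ by more than any power of $\ln n$. For $d=1$ and $s=2$, the condition on $g$ that replaces (1.2) and is both necessary and sufficient is

$$\int g e^{-vg}dx=O\Big(v^{-3/4}\sqrt{\ln v}\ \exp\sqrt{\tfrac32\ln\rho\,\ln v}\,\Big),\qquad \rho=\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}. \tag{1.4}$$

Several tools come from earlier work. Pairing polynomial approximation with priors that have equal moments goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). It was applied to entropy by Jiao et al. (2015), Wu and Yang (2016) and Han et al. (2020); the last paper also uses kernel U-statistics of growing degree. Discarding high-frequency products in a multiscale expansion is an idea of Kerkyacharian and Picard (1996), developed by Robins et al. (2008). We implement it for growing degree by means of a generating function.

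Lower bounds based on the absence of high-order collisions appear in Raskhodnikova et al. (2009). Losses of the form $\exp(-C\sqrt{\ln n})$ occur in the lower bounds of Valiant (2011) for discrete distributions and of Aronow and Lopatto (2026) for variance estimation in regression. In our problem such a factor is shown to be part of the exact rate.

## 2. The results

For $s>0$ and $m=\lceil s\rceil-1$ put

$$\|f\|_s=\max_{|k|\le m}\sup_x|\partial^kf(x)|+\max_{|k|=m}\sup_{x\ne y}\frac{|\partial^kf(x)-\partial^kf(y)|}{|x-y|^{s-m}}.$$

Let $g$ be a strictly positive probability density on $\mathbb R^d$, and let $G(t)=\int_{\{g\le t\}}g$. We impose two conditions.

(G1) $\|g\|_s<\infty$, and $g^\varepsilon$ is Lipschitz continuous for some $0<\varepsilon<1/s$.

(G2) $G(t)\asymp t^\tau\ell(\ln(1/t))$ as $t\to0$, where $0<\tau\le1$ and $\ell$ is a positive, continuously differentiable function with $|\ell'(y)|\le Cy^{-1/2}\ell(y)$ for $y\ge1$.

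The letters $c,C$ denote positive constants that do not depend on $n$ or $f$ and may change from line to line. The sign $\asymp$ means that the ratio of the two sides lies between two such constants.

Condition (G2) implies that, for every $\tau'>\tau$ and all small $t$,

$$G(yt)\le Cy^{\tau'}G(t),\qquad y\ge1. \tag{2.1}$$

Hence $\int ge^{-vg}=\int_0^\infty G(y/v)e^{-y}dy\asymp G(1/v)$ as $v\to\infty$, so $G$ measures the same quantity as (1.2). The two conditions also give $\int g\ln^2g<\infty$.

Fix $0<a<1<b<\infty$ and $L>\|g\|_s$. Let $\mathcal F$ be the class of probability densities that satisfy (1.3) and $\|f\|_s\le L$. Its minimax risk is

$$R_n=\inf_{\widehat H_n}\sup_{f\in\mathcal F}\big(E_f(\widehat H_n-H(f))^2\big)^{1/2}.$$

With $\rho$ as in (1.4), set $\sigma=s/(s+d)$, $\theta=\sigma\tau$ and

$$r_n=G(n^{-\sigma})\,(\ln n)^{\theta/2-3/4}\exp\Big(-2\sqrt{\theta(1-\theta)\ln\rho\,\ln n}\Big). \tag{2.2}$$

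We begin with the lower bound.

**Theorem 1.** *Under* (G1) *and* (G2) *there is $c>0$ with the following properties.*

(a) *$R_n\ge c(n^{-1/2}+r_n)$ for all large $n$.*

(b) *For every sequence of estimators $\widehat H_n$ and every infinite set $\mathcal N$ of positive integers, there is $f\in\mathcal F$, with $f-g$ infinitely differentiable, such that*

$$P_f\{|\widehat H_n-H(f)|\ge cr_n\}\ge1/4\quad\text{for infinitely many }n\in\mathcal N.$$

The matching estimator $H_n^*$ is defined in (4.7). It uses $g,a,b,s$ and $L$.

**Theorem 2.** *Under* (G1) *and* (G2), *as $n\to\infty$,*

$$\sup_{f\in\mathcal F}\Big(E_f\Big(H_n^*+\frac1n\sum_{i=1}^n\ln f(X_i)\Big)^2\Big)^{1/2}\le Cr_n+o(n^{-1/2}).$$

Together the two theorems give our main result.

**Corollary.** *Under* (G1) *and* (G2),

$$R_n\asymp n^{-1/2}+r_n,$$

*and the following statements are equivalent.*

(i) *Some estimator is $\sqrt n$-consistent in mean square, uniformly on $\mathcal F$.*

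(ii) *For some estimator, $\sqrt n(\widehat H_n-H(f))$ is bounded in probability at each $f\in\mathcal F$.*

(iii) *As $v\to\infty$,*

$$\int ge^{-vg}dx=O\Big(v^{-(s+d)/(2s)}\sqrt{\ln v}\ \exp\sqrt{(1+d/s)\ln\rho\,\ln v}\,\Big).$$

*If $r_n=o(n^{-1/2})$, then $\sqrt n(H_n^*-H(f))$ is asymptotically normal with mean zero and variance $\operatorname{Var}\ln f(X_1)$ for each $f\in\mathcal F$.*

Indeed, $\operatorname{Var}\ln f(X_1)$ is bounded on $\mathcal F$, so the theorems give the rate and the limit law. They also show that each of (i) and (ii) is equivalent to $r_n=O(n^{-1/2})$. This relation and (iii) both hold if $\theta>1/2$, and both fail if $\theta<1/2$. For $\theta=1/2$ the substitution $v=n^\sigma$ turns one into the other.

We give three examples. In each, $g$ is positive, infinitely differentiable, and proportional to the stated function for large $|x|$.

*Polynomial tails $|x|^{-p}$, $p>d$.* Here $\tau=1-d/p$ and $\ell=1$. Estimation at the rate $n^{-1/2}$ is possible exactly when $p(s-d)\ge2sd$. For $d=1$, $s=2$ this reads $p\ge4$. If $p<4$, every estimator fails to be $\sqrt n$-consistent at some smooth density that satisfies all the assumptions of Tsybakov and van der Meulen except (1.2).

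*Exponential tails $\exp(-\alpha|x|^\beta)$, $\alpha,\beta>0$.* Here $\tau=1$ and $\ell(y)=y^{d/\beta-1}$, and the criterion is $s\ge d$. Condition (1.2) holds if $\beta\ge d$. So the result of Tsybakov and van der Meulen for two derivatives cannot be extended to $d\ge3$ by any estimator, even under (1.3). For a Gaussian envelope, $s=2$ and $d\ge3$,

$$R_n\asymp n^{-\frac2{d+2}}(\ln n)^{\frac d2+\frac1{d+2}-\frac74}\exp\Big(-\frac2{d+2}\sqrt{2d\ln\rho\,\ln n}\Big).$$

*Critical tails $|x|^{-4}\exp(\kappa\sqrt{\ln|x|})$, with $\kappa>0$, $d=1$, $s=2$.* Here $\tau=3/4$ and $\ell(y)=\exp(\kappa\sqrt y/8)$. The criterion is $\kappa^2\le96\ln\rho$. For such an envelope the existence of a $\sqrt n$-consistent estimator is decided by the numerical value of $b/a$.

## 3. Proof of Theorem 1

We first collect notation and facts used in both proofs. Throughout, $n$ is sufficiently large. With $\phi(u)=u\ln u$ we have

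$$H(f)=-\int f\ln g-\int g\,\phi(f/g). \tag{3.1}$$

By (G1), $g$ is bounded, tends to zero at infinity, and satisfies

$$\big|(g(y)/g(x))^\varepsilon-1\big|\le C|x-y|\,g(x)^{-\varepsilon}. \tag{3.2}$$

Put

$$N=\sqrt{\theta(1-\theta)\ln n/\ln\rho},\qquad G_n=G(n^{-\sigma}),$$

so that $r_n\asymp G_nN^{\theta-3/2}\rho^{-2N}$. Condition (G2) gives $|\ln\ell(y)-\ln\ell(y')|\le C|\sqrt y-\sqrt{y'}|$. Therefore

$$G_n=n^{-\theta}e^{O(N)},\qquad G\big((\Lambda/n)^\sigma\big)\asymp G_n\Lambda^\theta, \tag{3.3}$$

the second relation holding uniformly when $|\ln\Lambda|$ is at most a fixed multiple of $N$.

For a constant $B>0$, chosen differently in the two proofs, define the increasing sequences

$$\Lambda_J=Jn^{-(1-\theta)/J},\qquad t_J=(B\Lambda_J/n)^\sigma,\qquad J=1,2,\dots$$

Then $\Lambda_J^\theta=J^\theta\rho^{-N^2/J}$. In any range $J\asymp N$ we thus have $\Lambda_J\to0$ and $|\ln\Lambda_J|=O(N)$. Since $J+N^2/J=2N+(J-N)^2/J$, it follows from (3.3) that, uniformly in such a range,

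$$G(t_J)J^{-2}\rho^{-J}\asymp r_nN^{-1/2}\rho^{-(J-N)^2/J}. \tag{3.4}$$

The two proofs will show that the left side is the contribution to the risk of the region where $g\asymp t_J$. About $\sqrt N$ such regions contribute equally, and the lower bound has to use them simultaneously.

**Lemma 1.** *Let $0<a'\le b'$, $\gamma=(\sqrt{a'}+\sqrt{b'})^2/4$ and $q=(\sqrt{b'}-\sqrt{a'})/(\sqrt{b'}+\sqrt{a'})$. For $j\ge2$,*

$$c_j(a',b'):=\frac2\pi\int_0^\pi\phi\Big(\frac{a'+b'}2-\frac{b'-a'}2\cos\omega\Big)\cos j\omega\,d\omega=2\gamma q^j\Big(\frac1{j(j-1)}-\frac{q^2}{j(j+1)}\Big).$$

*In particular, $c_j(a',b')\ge2\gamma(1-q^2)j^{-2}q^j\ge0$.*

*Proof.* The argument of $\phi$ equals $\gamma(1+q^2-2q\cos\omega)=\gamma|1-qe^{i\omega}|^2$. Its logarithm is $\ln\gamma-2\sum_{k\ge1}k^{-1}q^k\cos k\omega$. Multiplying the two expressions and collecting the terms in $\cos j\omega$ gives the formula. ∎

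**Construction of the priors.** By (G2) there is $\eta\in(0,1)$ such that $G(\eta t)\le G(t)/2$ for all small $t$. Fix an even integer $k_0$ with $\rho^{k_0}>4/\eta$. Let $\mathcal J$ be the set of multiples $J$ of $k_0$ with $|J-N|\le\sqrt N$. Uniformly on $\mathcal J$ we have $t_{J+k_0}/t_J\to\rho^{k_0/\tau}$. Hence the intervals $(\eta t_J/2,2t_J)$, $J\in\mathcal J$, are disjoint.

Let $D$ be a large constant. For $J\in\mathcal J$ partition $\mathbb R^d$ into cubes of side $h_J=Dt_J^{1/s}$. Let $\mathcal I_J$ be the finite family of those cubes that meet $\{\eta t_J<g\le t_J\}$. Since $t_J=n^{-\sigma+o(1)}$ and $\varepsilon<1/s$, (3.2) gives

$$g_I:=\inf_Ig\ge(1-n^{-c})\sup_Ig,\qquad I\in\mathcal I_J. \tag{3.5}$$

Thus $\eta t_J/2<g<2t_J$ on each $I\in\mathcal I_J$. All the selected cubes are therefore disjoint and lie in $\{g\le n^{-\sigma}\}$. Their masses $p_I=\int_Ig$ satisfy

$$p_I\le2D^dB\Lambda_J/n\quad(I\in\mathcal I_J),\qquad\sum_{I\in\mathcal I_J}p_I\ge\tfrac12G(t_J),\qquad\sum_{J\in\mathcal J}\sum_{I\in\mathcal I_J}p_I\le G_n. \tag{3.6}$$

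Take infinitely differentiable functions $\psi_1,\psi_2$ with values in $[0,1]$ that are translates of each other, have disjoint compact supports in $(0,1)^d$, and each equal 1 on some ball. Let $\psi_{I,1},\psi_{I,2}$ be their copies on $I$, obtained by translating and dilating the argument. Fix also an infinitely differentiable probability density $\psi_0$ with compact support.

Put $\xi(\omega)=\frac{a+b}2-\frac{b-a}2\cos\omega$. For a vector $\boldsymbol\omega=(\omega_I)$ with coordinates in $[0,\pi]$, indexed by all the selected cubes, define

$$f_{\boldsymbol\omega}=g-\mu_n\psi_0+\sum_Ig_I\big[(\xi(\omega_I)-1)\psi_{I,1}+(\xi(\pi-\omega_I)-1)\psi_{I,2}\big], \tag{3.7}$$

where $\mu_n$ makes the integral equal to 1. Because $\xi(\omega)+\xi(\pi-\omega)=a+b$, the number $\mu_n$ does not depend on $\boldsymbol\omega$. Also $|\mu_n|\le CG_n\to0$.

We check that $f_{\boldsymbol\omega}\in\mathcal F$. The support of $\psi_0$ meets none of the cubes, and (1.3) holds there because $\mu_n\to0$. On the support of $\psi_{I,1}$,

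$$f_{\boldsymbol\omega}/g=1+w\,(\xi(\omega_I)-1),\qquad w=g_I\psi_{I,1}/g\in[0,1], \tag{3.8}$$

and this lies in $[a,b]$. The same applies to $\psi_{I,2}$, with $\pi-\omega_I$ in place of $\omega_I$.

Each term of the sum in (3.7) has norm $\|\cdot\|_s$ at most $Ct_Jh_J^{-s}=CD^{-s}$. The supports are disjoint, so at most two terms enter any difference quotient, and the whole sum has norm at most $CD^{-s}$. We fix $D$ so that this is less than $(L-\|g\|_s)/2$. Then $f_{\boldsymbol\omega}\in\mathcal F$.

Under the prior $\Pi_\pm$, the coordinates $\omega_I$ are independent, and for $I\in\mathcal I_J$ the density of $\omega_I$ is

$$\pi^{-1}(1\pm\cos J\omega),\qquad0\le\omega\le\pi.$$

Let $Q_\pm$ be the corresponding marginal law of the sample, and let $H_\pm$ be the mean of $H(f_{\boldsymbol\omega})$ under $\Pi_\pm$.

**Estimation of the distance between $Q_+$ and $Q_-$.** Let $\mathcal E$ be the event that, for every $J\in\mathcal J$, every cube of $\mathcal I_J$ contains fewer than $J$ observations. The likelihood $\prod_if_{\boldsymbol\omega}(X_i)$ factorizes over the cubes. The factor of $I$ is a polynomial in $\cos\omega_I$ whose degree is at most the number of observations in $I$. Polynomials in $\cos\omega$ of degree less than $J$ are orthogonal to $\cos J\omega$. Hence the densities of $Q_+$ and $Q_-$ coincide on $\mathcal E$.

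By (3.6) and the inequality $\Lambda_J^J/J!\le e^Jn^{\theta-1}$,

$$Q_\pm(\mathcal E^c)\le\sum_{J\in\mathcal J}\sum_{I\in\mathcal I_J}\frac{(nbp_I)^J}{J!}\le\sum_{J\in\mathcal J}b\,n^\theta G_n\Lambda_J^{-1}e^J\,(2bD^dB)^{J-1}.$$

By (3.3), $b\,n^\theta G_n\Lambda_J^{-1}e^J\le C_1^J$, with $C_1$ independent of $B$. We fix $B$ so small that $2bD^dBC_1\le1/2$. Then

$$Q_\pm(\mathcal E^c)\to0. \tag{3.9}$$

**Estimation of the difference of the entropies.** The first term of (3.1) is affine in each $\cos\omega_I$, so it has the same mean under both priors. At a point where (3.8) holds, the mean of $\phi(f_{\boldsymbol\omega}/g)$ under $\Pi_+$ exceeds its mean under $\Pi_-$ by

$$c_J\big(1+w(a-1),\,1+w(b-1)\big).$$

The same is true on the support of $\psi_{I,2}$, since $J$ is even. By Lemma 1 this quantity is always nonnegative.

Where $\psi_{I,1}=1$, (3.5) gives $w\ge1-n^{-c}$. There the parameter $q$ of Lemma 1 equals $\rho^{-1}+O(n^{-c})$, and the quantity is at least $cJ^{-2}\rho^{-J}$. This part of $I$ carries at least a fixed fraction of $p_I$. Using (3.6), (3.4) and $|\mathcal J|\asymp\sqrt N$, we obtain

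$$\Delta:=H_--H_+\ge c\sum_{J\in\mathcal J}G(t_J)J^{-2}\rho^{-J}\ge cr_n. \tag{3.10}$$

Under either prior, $H(f_{\boldsymbol\omega})$ is a constant plus a sum of independent terms, one for each cube, bounded by $Cp_I\ln n$. Since $p_I\le1/n$, its variance is at most

$$Cn^{-1}G_n\ln^2n=n^{-1-\theta+o(1)}=o(r_n^2). \tag{3.11}$$

**Proof of (a).** For any estimator, the two events $\{|\widehat H_n-H_\pm|\ge\Delta/2\}$ cover the sample space. Hence

$$Q_+\{|\widehat H_n-H_+|\ge\Delta/2\}+Q_-\{|\widehat H_n-H_-|\ge\Delta/2\}\ge Q_+(\mathcal E),$$

and the right side tends to 1 by (3.9). By (3.10), (3.11) and Chebyshev's inequality, $|H(f_{\boldsymbol\omega})-H_\pm|\le\Delta/4$ with $\Pi_\pm$-probability tending to 1. Consequently there is a constant $c_0>0$ such that, for every estimator, some $\boldsymbol\omega$ satisfies

$$P_{f_{\boldsymbol\omega}}\{|\widehat H_n-H(f_{\boldsymbol\omega})|\ge2c_0r_n\}\ge1/3. \tag{3.12}$$

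This proves $R_n\ge cr_n$.

Since $g$ is not constant, there is a smooth compactly supported $\chi$ with $\int\chi=0$ and $\int\chi\ln g\ne0$. The densities $g\pm n^{-1/2}\chi$ belong to $\mathcal F$, and their entropies differ by at least $cn^{-1/2}$. The Kullback divergence between their $n$-fold products is bounded. The two-point bound (Tsybakov (2009), Theorem 2.2) gives $R_n\ge cn^{-1/2}$.

**Proof of (b).** We repeat the construction at sample sizes $n_1<n_2<\dots$ in $\mathcal N$. Put $f^{(0)}=g$ and $f^{(k)}=f^{(k-1)}+(f_{\boldsymbol\omega}-g)$, where $f_{\boldsymbol\omega}$ is (3.7) for $n=n_k$.

If $n_k$ is large, the new cubes are disjoint from all earlier ones. The bound $CD^{-s}$ then holds for the sum of the cube terms of all stages. We can also make $\sum_k|\mu_{n_k}|$ as small as we wish. Thus every $f^{(k)}$ is in $\mathcal F$. The proofs of (3.9)–(3.11) involve only the values of the density on the new cubes, so they are unchanged. We may therefore choose $\boldsymbol\omega$ at stage $k$ so that (3.12) holds for $f^{(k)}$ and $n=n_k$.

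Every compact set meets only finitely many cubes. So $f^{(k)}$ converges pointwise to some $f$ with $f-g$ infinitely differentiable. The same bounds and dominated convergence give $f\in\mathcal F$ and $H(f^{(k)})\to H(f)$.

Stage $k$ changes the density in $L_1$, and changes the entropy, by at most

$$C\int_{\{g\le n_k^{-\sigma}\}}g\,(1+|\ln g|).$$

This tends to zero as $n_k\to\infty$. If the $n_k$ increase fast enough, then for every $k$

$$\int|f-f^{(k)}|\le\frac1{12n_k},\qquad|H(f)-H(f^{(k)})|\le c_0r_{n_k}.$$

Hence $P_f\{|\widehat H_{n_k}-H(f)|\ge c_0r_{n_k}\}\ge1/3-1/12=1/4$. ∎

## 4. Proof of Theorem 2

Write $u=f/g$. By (3.1), the main task is to estimate $\int g\phi(u)$. All bounds in this section are uniform in $f\in\mathcal F$.

Let $P_J$ be the partial sum of degree $J$ of the Chebyshev series of $\phi$ on $[a,b]$. By Lemma 1,

$$\sup_{[a,b]}|\phi-P_J|\le CJ^{-2}\rho^{-J}. \tag{4.1}$$

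Inside a suitable ellipse with foci $a$ and $b$, the $j$th Chebyshev polynomial of $[a,b]$ is bounded by $\rho^{j/2}$, so the series converges uniformly there. Hence $P_J'\to\phi'$ uniformly on $[a,b]$. By Cauchy's inequalities there is also $\eta_0>0$ such that

$$|P_J^{(j)}(\zeta)|/j!\le C\eta_0^{-j} \tag{4.2}$$

for all $J$, all $j\ge0$, and all complex $\zeta$ within distance $\eta_0$ of $[a,b]$.

Let $K$ be a continuous kernel supported in the unit ball, with integral 1 and vanishing moments of orders $1,\dots,m$. Put $K_h=h^{-d}K(\cdot/h)$. Taylor's formula gives

$$|E_fK_h(x-X_1)-f(x)|\le Ch^s. \tag{4.3}$$

**An estimator for one region.** Let $S$ be a bounded Borel set. Let the bandwidth $h(x)$ be a constant multiple of either $g(x)^{1/s}$ or $g(x)^{-1/d}$, and suppose that, for some $\lambda>0$,

$$h^s\le\delta g,\qquad ngh^d\ge\lambda\qquad\text{on }S. \tag{4.4}$$

Here $\delta$ is a small constant, fixed in Lemma 2. For an integer $M\ge0$ and complex $z$ define

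$$W_{x,z}(y)=\frac1{g(x)}\Big[K_{h(x)}+\sum_{l=1}^Mz^l\big(K_{2^{-l}h(x)}-K_{2^{1-l}h(x)}\big)\Big](x-y).$$

For a function $W$, let $U_j[W]$ be the average of $W(X_{i_1})\cdots W(X_{i_j})$ over $i_1<\dots<i_j$, with $U_0=1$. For $2\le J\le n$ put

$$Z(z)=\int_Sg(x)\sum_{j=0}^J\frac{P_J^{(j)}(0)}{j!}\,U_j[W_{x,z}]\,dx.$$

This is a polynomial in $z$ with real coefficients. We define $T=T(S,h,J,M)$ as the sum of its coefficients of $z^0,\dots,z^M$. The truncation lets us bound the bias on a circle of radius greater than 1 and the variance on a circle of small radius.

**Lemma 2.** *There are constants $\delta>0$ and $C\ge1$, depending only on $\mathcal F$ and $K$, such that under* (4.4)

$$\Big|E_fT-\int_Sg\phi(u)\Big|\le CJ^{-2}\rho^{-J}\int_Sg+C2^{-Ms/2}\int_Sh^s, \tag{4.5}$$

*and the terms of the Hoeffding decomposition $T-E_fT=\sum_{j=1}^JT_j$ satisfy*

$$E_fT_j^2\le C^M\,\frac\lambda n\Big(\frac{Cj}\lambda\Big)^j\int_Sg. \tag{4.6}$$

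*Proof.* Let $u_z(x)=E_fW_{x,z}(X_1)$. For $x\in S$ and $|z|\le2^{s/2}$, (4.3) gives

$$|u_z(x)-u(x)|\le C\frac{h(x)^s}{g(x)}\sum_{l\ge0}2^{-ls/2}\le C\frac{h(x)^s}{g(x)}.$$

We take $\delta$ so small that this is at most $\eta_0$. At $z=1$ the sum defining $W_{x,z}$ telescopes, and $|u_1-u|\le C2^{-Ms}h^s/g$.

Consider the polynomial

$$F(z)=E_fZ(z)-\int_SgP_J(u)=\int_Sg\,[P_J(u_z)-P_J(u)].$$

By (4.2), $|F(z)|\le C\int_Sh^s$ on $|z|=2^{s/2}$, and $|F(1)|\le C2^{-Ms}\int_Sh^s$. By Cauchy's inequalities, the $k$th coefficient $F_k$ is at most $C2^{-ks/2}\int_Sh^s$ in absolute value. Since

$$E_fT-\int_SgP_J(u)=F(1)-\sum_{k>M}F_k,$$

(4.5) follows from (4.1).

For the variance, decrease $\delta$ if necessary so that $1/2\le g(y)/g(x)\le2$ whenever $|x-y|\le(\delta g(x))^{1/s}$. This is possible by (3.2), because $g$ is bounded and $\varepsilon<1/s$. Then $h(y)\asymp h(x)$ whenever $x\in S$ and $|x-y|\le h(x)$. Consequently

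$$\sup_y\int_Sh(x)^{-d}\,\mathbf 1\{|x-y|\le h(x)\}\,dx\le C.$$

Now let $|z|=2^{-d-1}$. Summing a geometric series gives, for $x\in S$,

$$|W_{x,z}(y)|\le\frac{C\,\mathbf 1\{|x-y|\le h(x)\}}{g(x)h(x)^d},\qquad E_f|W_{x,z}(X_1)|\le C,$$

where the second bound uses $f\le bg$. Expanding each product around $u_z(x)$, we get $Z(z)-E_fZ(z)=\sum_{j=1}^JZ_j(z)$, with

$$Z_j(z)=\int_Sg(x)\frac{P_J^{(j)}(u_z(x))}{j!}\,U_j[W_{x,z}-u_z(x)]\,dx.$$

This is a completely degenerate U-statistic. Its kernel is obtained by centering, in each variable, the function

$$\Phi_j(y_1,\dots,y_j)=\int_Sg(x)\frac{P_J^{(j)}(u_z(x))}{j!}\prod_{i=1}^jW_{x,z}(y_i)\,dx.$$

The preceding bounds, (4.2) and (4.4) give

$$\sup|\Phi_j|\le C^j(n/\lambda)^{j-1},\qquad E_f|\Phi_j(X_1,\dots,X_j)|\le C^j\int_Sg.$$

Centering is an orthogonal projection, and $\binom nj\ge(n/j)^j$. Therefore

$$E_f|Z_j(z)|^2\le\binom nj^{-1}E_f|\Phi_j|^2\le\frac\lambda n\Big(\frac{Cj}\lambda\Big)^j\int_Sg.$$

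Finally, $T_j$ is the sum of the coefficients of $z^0,\dots,z^M$ in $Z_j(z)$. Cauchy's formula and Minkowski's inequality give

$$(E_fT_j^2)^{1/2}\le\sum_{k=0}^M2^{(d+1)k}\sup_{|z|=2^{-d-1}}\big(E_f|Z_j(z)|^2\big)^{1/2},$$

which proves (4.6). ∎

**Definition of $H_n^*$.** We use the thresholds $t_J$ of Section 3, now with a large constant $B$. Since $\theta<s/d$, we can put

$$A=\frac3{s/d-\theta},\qquad t^*=(\rho^{AN}/n)^\sigma,\qquad J_0=\lceil N/3\rceil,\qquad J_1=\lceil(A+3)N\rceil.$$

Then $t_{J_1}<t^*$ for large $n$, and $G(t^*)\asymp G_n\rho^{\theta AN}$ by (3.3). Partition $\mathbb R^d$ into the sets

$$S_-=\{g\le t_{J_0}\},\qquad S_J=\{t_J<g\le t_{J+1}\}\quad(J_0\le J<J_1),$$

$$S_{J_1}=\{t_{J_1}<g\le t^*\},\qquad S_+=\{g>t^*\}.$$

Define

$$T^{(J)}=T\big(S_J,\ (\delta g)^{1/s},\ J,\ \lceil(4J/s)\log_2\rho\rceil\big),$$

$$T^+=T\big(S_+,\ (\ln^2n/(ng))^{1/d},\ \lceil\ln n/\ln\rho\rceil,\ 0\big),$$

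and

$$H_n^*=-\frac1n\sum_{i=1}^n\ln g(X_i)-T^+-\sum_{J=J_0}^{J_1}T^{(J)}. \tag{4.7}$$

We treat the three kinds of regions in turn.

**Estimation of the error on $S_-$.** This region is omitted from (4.7). Since $N^2/J_0=3N+O(1)$, (3.3) gives

$$\Big|\int_{S_-}g\phi(u)\Big|\le CG(t_{J_0})\le CG_nN^\theta\rho^{-3N}=o(r_n). \tag{4.8}$$

**Estimation of the error on the sets $S_J$.** Here (4.4) holds with $\lambda=\delta^{d/s}B\Lambda_J$, and the choice of $M$ gives $2^{-Ms/2}\le\rho^{-2J}$. By (4.5), the bias of $T^{(J)}$ is at most $CJ^{-2}\rho^{-J}\int_{S_J}g$ in absolute value. By (3.4), the absolute biases for $J<J_1$ add up to at most

$$C\sum_{J=J_0}^{J_1-1}J^{-2}\rho^{-J}G(t_{J+1})\le Cr_nN^{-1/2}\sum_{J\in\mathbb Z}\rho^{-(J-N)^2/J_1}\le Cr_n. \tag{4.9}$$

For $J=J_1$ the bound is $C\rho^{-J_1}G(t^*)\le CG_n\rho^{-3N}=o(r_n)$.

For large $n$ we have $\lambda\le1$. So, for $j\le J$,

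$$(Cj/\lambda)^j\le(CJ/\lambda)^J=(C\delta^{-d/s}/B)^J\,n^{1-\theta}.$$

Moreover $M\le CJ$, and (3.3) gives $n^{-\theta}G(t^*)\le r_n^2e^{CN}\le r_n^2e^{3CJ}$. None of the constants in these three bounds depends on $B$. Hence (4.6) yields

$$\operatorname{Var}T^{(J)}\le(C_2/B)^Jr_n^2,$$

with $C_2$ independent of $B$. We fix $B=4C_2$. Then

$$\sum_{J=J_0}^{J_1}\big(\operatorname{Var}T^{(J)}\big)^{1/2}\le r_n\sum_{J\ge J_0}2^{-J}=o(r_n). \tag{4.10}$$

**Estimation of the error on $S_+$.** Now $\lambda=\ln^2n$, $J=\lceil\ln n/\ln\rho\rceil$, $M=0$, and

$$h^s/g=e_n(t^*/g)^{1+s/d},\qquad e_n=(\lambda\rho^{-AN})^{s/d}\to0.$$

Thus (4.4) holds. Using (2.1) with $\tau<\tau'<1+s/d$, and then the definition of $A$, we find

$$\int_{S_+}h^s\le e_n\sum_{k\ge0}2^{-k(1+s/d)}G(2^{k+1}t^*)\le Ce_nG(t^*)\le C\lambda^{s/d}G_n\rho^{-3N}=o(r_n).$$

By (4.5), the bias of $T^+$ is $O(1/n)+o(r_n)$. Since $J/\lambda\to0$, (4.6) gives

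$$\sum_{j=2}^J\big(E_f(T_j^+)^2\big)^{1/2}\le n^{-1/2}\sum_{j\ge2}(Cj)^{1/2}(CJ/\lambda)^{(j-1)/2}=o(n^{-1/2}).$$

It remains to identify $T_1^+$. This is the centered sample mean of

$$\Phi_1(y)=\int_{S_+}P_J'(u_0(x))\,K_{h(x)}(x-y)\,dx,$$

and $|\Phi_1|\le C$ by the proof of Lemma 2.

Let $y$ range over a fixed compact set. Only points with $|x-y|\le Ch(y)$ contribute to the integral, and $h(y)\to0$. For large $n$ all such points belong to $S_+$. Uniformly over them, $h(x)/h(y)\to1$. Also $u_0(x)-u(y)\to0$ uniformly, by (4.3) and the equicontinuity of $\mathcal F$. Substituting $x=y+h(y)x'$, and using (4.2), the continuity of $K$ and $P_J'\to\phi'$, we obtain

$$\Phi_1(y)-\big(1+\ln u(y)\big)\to0,$$

uniformly in $f\in\mathcal F$ and in $y$ on compact sets. The difference is uniformly bounded and $f\le bg$, so it also tends to zero in $L_2(f)$, uniformly on $\mathcal F$. We conclude that

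$$T^+-\int_{S_+}g\phi(u)=\frac1n\sum_{i=1}^n\big(\ln u(X_i)-E_f\ln u(X_1)\big)+V_n, \tag{4.11}$$

where $(E_fV_n^2)^{1/2}=o(r_n+n^{-1/2})$.

Insert (4.8)–(4.11), and the bias bound for $J=J_1$, into (3.1) and (4.7). Since $\ln g+\ln u=\ln f$, we get

$$H_n^*-H(f)=-\frac1n\sum_{i=1}^n\big(\ln f(X_i)+H(f)\big)+V_n',$$

with $(E_fV_n'^2)^{1/2}\le Cr_n+o(n^{-1/2})$. This is the assertion of Theorem 2. ∎

## 5. Conclusion

For Hölder densities lying between two multiples of an envelope that satisfies (G1) and (G2), we have found the minimax rate of entropy estimation up to constant factors, and with it the exact range of $\sqrt n$-consistency. On the line, with two derivatives, the exponent 1 in (1.2) can be lowered to $3/4$ and no further, and (1.4) is the precise boundary. With exponential tails and two derivatives, the largest possible dimension is 2.

The lower bound applies to all estimators. The estimator that attains it uses the envelope and the constants of the class. We have not determined whether the same rate can be attained when these are unknown.

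## References

Aronow, P.M. and Lopatto, P. (2026), Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Berrett, T.B., Samworth, R.J. and Yuan, M. (2019), Efficient multivariate entropy estimation via $k$-nearest neighbour distances, *Ann. Statist.*, 47, 288–318.

Cai, T.T. and Low, M.G. (2011), Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, *Ann. Statist.*, 39, 1012–1041.

Delattre, S. and Fournier, N. (2017), On the Kozachenko–Leonenko entropy estimator, *J. Statist. Plann. Inference*, 185, 69–93.

Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020), Optimal rates of entropy estimation over Lipschitz balls, *Ann. Statist.*, 48, 3228–3250.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015), Minimax estimation of functionals of discrete distributions, *IEEE Trans. Inform. Theory*, 61, 2835–2885.

Kerkyacharian, G. and Picard, D. (1996), Estimating nonquadratic functionals of a density using Haar wavelets, *Ann. Statist.*, 24, 485–507.

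Lepski, O., Nemirovski, A. and Spokoiny, V. (1999), On estimation of the $L_r$ norm of a regression function, *Probab. Theory Related Fields*, 113, 221–253.

Levit, B.Ya. (1978), Asymptotically efficient estimation of nonlinear functionals, *Probl. Inform. Transmission*, 14, 204–209.

Raskhodnikova, S., Ron, D., Shpilka, A. and Smith, A. (2009), Strong lower bounds for approximating distribution support size and the distinct elements problem, *SIAM J. Comput.*, 39, 813–842.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008), Higher order influence functions and minimax estimation of nonlinear functionals, in *Probability and Statistics: Essays in Honor of David A. Freedman*, IMS, 335–421.

Tsybakov, A.B. (2009), *Introduction to Nonparametric Estimation*, Springer, New York.

Tsybakov, A.B. and van der Meulen, E.C. (1992), Root-$n$ consistent estimators of entropy for densities with unbounded support, Discussion Paper 9206, Institut de Statistique, Université Catholique de Louvain. Published in *Scand. J. Statist.*, 23 (1996), 75–83.

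Valiant, P. (2011), Testing symmetric properties of distributions, *SIAM J. Comput.*, 40, 1927–1968.

Wu, Y. and Yang, P. (2016), Minimax rates of entropy estimation on large alphabets via best polynomial approximation, *IEEE Trans. Inform. Theory*, 62, 3702–3720.

Zhao, P. and Lai, L. (2020), Analysis of KNN information estimators for smooth distributions, *IEEE Trans. Inform. Theory*, 66, 3798–3826.
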